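# Logarithmic Planning Regret Against State Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Planning regret compares a learning controller with one open-loop plan, shared by $N$ rollouts of length $T$, plus a feedback policy chosen separately for each rollout. When the feedback acts on disturbances, the average regret is known to be $\tilde O(N^{-1/2}+T^{-1/2})$. We ask what happens when it acts on the state. The benchmark becomes nonconvex and strictly stronger, and the known algorithm can suffer constant average regret on a single time-invariant system. For costs that are strongly convex in the control, we give a deterministic algorithm with average regret $\tilde O(1/N+1/T)$, which is optimal up to logarithms. It runs in polynomial time when each rollout has time-invariant dynamics. For fixed dimensions, the same guarantees hold for time-varying dynamics.

## 1 Introduction

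Think of a quadrotor that flies the same course many times. It stores one feedforward plan and runs a feedback gain on top of it. The best gain depends on the payload and wind of each flight, and the best plan depends on the gains that will accompany it. How quickly can the vehicle match a designer who chooses both in hindsight?

Agarwal, Hazan, Majumdar and Singh [AHMS21] introduced *planning regret* for such problems. They analyzed it for disturbance-action feedback, a convex class that can approximate state feedback on time-invariant systems. However, this approximation fails once a plan is shared. On the system $x_{t+1}=Ax_t+Ba_t+w_t$, the policy $a_t=u_t+K_ix_t$ plays

$$a_t=u_t+\sum_{r\ge1}K_i(A+BK_i)^{r-1}(Bu_{t-r}+w_{t-r}).$$

Disturbance feedback can imitate the terms in $w$. It cannot imitate the terms in $u$, which pass the common plan through a different filter in each rollout. This leaves open whether the following quantity can be controlled, where $J_i$ is the average cost in rollout $i$.

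$$\boxed{\begin{gathered}\textbf{Planning Regret Against State Feedback}\\ \sum_{i=1}^N J_i(\mathcal A)-\min_{u_{1:T}}\sum_{i=1}^N\min_{K_i}J_i(a_t=u_t+K_ix_t)\end{gathered}}$$

We show that iGPC, the algorithm of [AHMS21], can incur regret $N/2$ against this benchmark. Our main result is an algorithm with average regret $\tilde O(1/N+1/T)$ whenever the costs are strongly convex in the control, as in linear-quadratic tracking. Systems, costs and disturbances may change adversarially between rollouts, and no excitation is assumed. The result enlarges the benchmark and squares the known rate. To our knowledge, the rate is new even for the original benchmark.

The main idea is that a good rollout reveals the plan. If our trajectory is far from the comparator's, strong convexity supplies slack. If it is close, then $a_t-K_ix_t$, computed on our own trajectory, is close to $u_t$. The unknown plan then lies near a low-dimensional subspace that we have already observed.

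**Paper structure.** Section 2 fixes the model, and Section 3 states the algorithm and its guarantee. Section 4 solves a nested bilinear game that contains the main argument. Section 5 proves the lower bound. The appendices contain the separation from iGPC and the reduction from control to the game.

### 1.1 Related Work

**Iterative learning control.** The closest work is [AHMS21], which treats smooth convex costs and leaves lower bounds open. Regret has also been studied for gradient-based learning control under model mismatch [BISL22] and for meta-learning of controllers across tasks [MKK22]. The signal $a_t-Kx_t$ is a relative of the fictitious reference in unfalsified control [ST97].

**Fast rates in online control.** On a single trajectory, polylogarithmic regret under adversarial disturbances is known for quadratic costs [FS20] and strongly convex costs [Sim20]. These results involve no shared plan. Xu [Xu26] obtains logarithmic regret by aggregating over a cover of the gains. A cover of our benchmark would be exponentially large in $T$. Like [FS20], we reduce control to learning with delays.

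**Time-varying systems.** Minasyan et al. [MGSH21] separate state feedback from disturbance feedback on time-varying systems, and show that optimizing the gain is NP-hard there. Our separation holds on a time-invariant system and is caused by the shared plan.

**Matrix prediction and meta-learning.** Spectral relaxations give square-root regret against low-rank comparators [HKS12]. We use matrix multiplicative weights [TRW05] in this spirit, but only to correct an estimate of the plan taken from an earlier rollout. That recentering produces the fast rate. Online regression on other trajectories appears in [Che23]. We also borrow quadratic surrogate losses [vEK16], a treatment of constraints in the style of [CO18], and interleaving for delays [WO02].

## 2 Problem Setting

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms. States lie in $\mathbb R^{d_x}$ and controls in $\mathbb R^{d_u}$. We assume $N,T\ge2$ and set

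$$k=\min\{N,T\},\qquad \ell=\log(2k),\qquad d=d_xd_u,\qquad n=Td_u.$$

Control sequences are stacked into vectors in $\mathbb R^n$, and all signals vanish at times $t\le0$. The parameters $\kappa,\gamma,L,U,W,G\ge1$, $\delta\in(0,1)$ and $\alpha\in(0,1]$ are known. The letter $C$ denotes a quantity, possibly changing between occurrences, bounded by a fixed polynomial in $\kappa,\gamma,L,U,W,G,\delta^{-1},d_x,d_u$. Running times count arithmetic operations, with exponentials and eigendecompositions as polynomial-time primitives.

### 2.2 Basic Definitions

Before rollout $i$, the learner receives the matrices $(A^i_t,B^i_t)_{t\le T}$. Starting from $x_1=0$, it plays $a_t$ and then observes the cost function $c^i_t$ and the state

$$x_{t+1}=A^i_tx_t+B^i_ta_t+w^i_t.$$

It can therefore recover $w_t^i$. The rollout costs $J_i=\frac1T\sum_{t=1}^Tc^i_t(x_t,a_t)$. We drop $i$ when it is fixed.

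For $1\le s<t\le T$, let

$$\Phi_{t,s}(K)=(A_{t-1}+B_{t-1}K)\cdots(A_{s+1}+B_{s+1}K),$$

where an empty product is the identity. The *stabilizing gains* of rollout $i$ are

$$\mathcal K_i=\{K:\ \|K\|\le\kappa,\ \ \|\Phi_{t,s}(K)\|\le\kappa(1-\delta)^{t-s-1}\text{ for all }s<t\}.$$

**Assumption 2.1.** We have $\|w^i_t\|\le W$, $\|B^i_t\|\le\kappa$ and $0\in\mathcal K_i$.

The stability condition $\|A_t\|\le1-\delta$ of [AHMS21] implies $0\in\mathcal K_i$.

**Assumption 2.2.** Every cost $c$ is differentiable, and $c(x,a)-\frac\alpha2\|a\|^2$ is convex. If $D\ge1$ and $\|x\|,\|a\|\le D$, then $\|\nabla_xc\|,\|\nabla_ac\|\le GD$.

### 2.3 Policy Classes and Planning Regret

Our comparator adds together the open-loop, linear and disturbance-action policies of [AHMS21]. The policy $\pi(u,K,M)$ plays

$$a_t=u_t+Kx_t+\sum_{r=1}^LM_rw_{t-r},\qquad \|u_t\|\le U,\quad\|M_r\|\le\gamma,$$

where $x_t$ is its own state. Define

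$$\mathrm{Reg}(\mathcal K)=\sum_{i=1}^NJ_i(\mathcal A)-\min_u\sum_{i=1}^N\ \min_{K\in\mathcal K_i,\,M}J_i(\pi(u,K,M)).$$

The original planning regret is $\mathrm{Reg}(\{0\})$. Let $\mathcal K^{\rm inv}_i=\mathcal K_i$ if $(A_t^i,B_t^i)$ does not depend on $t$, and let $\mathcal K^{\rm inv}_i=\{0\}$ otherwise. Then

$$\mathrm{Reg}(\{0\})\le\mathrm{Reg}(\mathcal K^{\rm inv})\le\mathrm{Reg}(\mathcal K).$$

## 3 Main Algorithm and Result

The algorithm turns each completed rollout into a family of candidate plans. Define matrices $\mathbf X$ and $\mathbf W_p$ by

$$\mathbf X\,\mathrm{vec}(K)=(Kx_t)_{t\le T},\qquad \mathbf W_p\,\mathrm{vec}(M_{1:p})=\Big(\sum_{r=1}^pM_rw_{t-r}\Big)_{t\le T}.$$

The *replay matrix* of rollout $i$, formed from the learner's trajectory, is

$$Y_i=[\,a^i,\ \mathbf X^i,\ \mathbf W^i_L\,].\tag{3.1}$$

Later rollouts pass these candidates through a *response basis*, a short list of linear maps that approximately spans the closed-loop responses. Appendix B.2 constructs an *invariant basis* and a *general basis*. Learning is driven by the truncated gradient

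$$g_t=\nabla_ac_t(x_t,a_t)+\sum_{r=t+1}^{\min\{t+S-1,\,T\}}(\Phi_{r,t}(0)B_t)^\top\nabla_xc_r(x_r,a_r),\tag{3.2}$$

where $S=1+\lceil\delta^{-1}\log k\rceil$.

> **Algorithm 1: Replay Controller**
>
> Run Algorithm 2 with the parameters of Appendix B, restarting it after every $k$ rollouts. In rollout $i$:
>
> 1. Receive the system and supply its response basis $\Xi_{i1},\dots,\Xi_{iq}$.
> 2. At time $t$, supply the corresponding rows of the disturbance features $Z_i$ (Appendix B.2), and play the $d_u$ coordinates returned.
> 3. Supply each $g_t$ as soon as (3.2) can be evaluated.
> 4. At the end of the rollout, supply $Y_i$.

**Theorem 3.1.** *Under Assumptions 2.1 and 2.2, Algorithm 1 has the following guarantees for every sequence of systems, costs and disturbances.*

*(a) With the invariant basis, it runs in time $\mathrm{poly}(N,T,C)$ and*

$$\frac1N\mathrm{Reg}(\mathcal K^{\rm inv})\le\frac{C\ell^7}{\alpha}\Big(\frac1N+\frac1T\Big).$$

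*(b) With the general basis, it runs in time $\mathrm{poly}(N,T)\,(Ck)^{O(d)}$ and*

$$\frac1N\mathrm{Reg}(\mathcal K)\le\frac{(C\ell)^{O(d)}}{\alpha}\Big(\frac1N+\frac1T\Big).$$

Part (a) includes the original benchmark on time-varying systems. When $N\le T$, it bounds the cumulative regret by $C\alpha^{-1}\log^7(2N)$, however long the plan is. The hardness result of [MGSH21] suggests, but does not prove, that the running time in (b) cannot be polynomial in $d$.

If the costs are merely convex, one can add $\frac\alpha2\|a\|^2$ with $\alpha=k^{-1/2}$. Comparator actions are bounded, so this retains the square-root rate of [AHMS21] up to logarithms.

## 4 Algorithm and Analysis

### 4.1 A Nested Bilinear Game

**Setting.** Fix integers $n\ge k\ge2$ and $q,m,\tau\ge1$, and reals $R,\Gamma,\sigma\ge1$. The indices $1,\dots,n$ are partitioned into at most $\tau$ *threads*. There are at most $k$ episodes, and episode $i$ has three stages.

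1. The player receives $\Xi_{i1},\dots,\Xi_{iq}\in\mathbb R^{n\times n}$ with $\sum_\beta\|\Xi_{i\beta}\|^2\le1$.
2. For $s=1,\dots,n$, it sees row $s$ of $Z_i\in[-\sigma,\sigma]^{n\times m}$ and plays $a^i(s)\in[-R,R]$. A number $g^i(s)\in[-\Gamma,\Gamma]$ arrives before the next play in the same thread, and by the end of the episode.
3. It receives $Y_i\in[-\sigma,\sigma]^{n\times m}$.

A *comparator* consists of $u\in[-R,R]^n$ and vectors $\theta_i,\phi_i,\xi_i$ of norm at most $\sigma$ such that

$$b^i:=Z_i\theta_i+\sum_{\beta=1}^q\phi_{i\beta}\Xi_{i\beta}u\in[-R,R]^n.$$

Its *replay errors* are $\epsilon_i=\|Y_i\xi_i-u\|$. The player never observes them.

We use one standard forecaster.

**Fact 4.1.** *Let the targets satisfy $|y_s|\le H$, and let feature vectors $\psi_{1s},\dots,\psi_{Js}$ be shown before forecast $s$. There is a deterministic polynomial-time forecaster such that, for all $j$ and $\omega$,*

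$$\sum_s(p_s-y_s)^2\le\sum_s(\psi_{js}^\top\omega-y_s)^2+\|\omega\|^2+H^2\log\det\Big(I+\sum_s\psi_{js}\psi_{js}^\top\Big)+8H^2\log J.$$

For $J=1$ this is the Vovk–Azoury–Warmuth bound [Vov01, Theorem 1]. For general $J$, clip the $J$ forecasts to $[-H,H]$ and combine them by exponential weights. The square loss is $1/(8H^2)$-exp-concave on that interval, so this adds $8H^2\log J$ [CL06, Section 3.3].

> **Algorithm 2: Nested Replay** (parameter $\mu>0$)
>
> Set $H=R+\mu\Gamma$, $Y_0=0$ and $\Sigma_0=0$. In episode $i$:
>
> 1. Set
> $$X_i=\frac{e^{\Sigma_{i-1}}-I}{k+\mathrm{tr}(e^{\Sigma_{i-1}}-I)},\qquad E_i=[\,\Xi_{i1}X_i^{1/2},\dots,\Xi_{iq}X_i^{1/2}\,].$$
> 2. Start a fresh forecaster on each thread. Its feature sequences, indexed by $0\le j<i$, are the rows of
> $$\Psi_{ij}=[\,Z_i,\ \Xi_{i1}Y_j,\dots,\Xi_{iq}Y_j,\ E_i\,].$$
> 3. At index $s$, obtain the forecast $p(s)$ and play its projection $a^i(s)$ onto $[-R,R]$.
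> 4. When $g^i(s)$ arrives, set $h^i(s)=\mu g^i(s)$ if $g^i(s)(p(s)-a^i(s))\ge0$, and $h^i(s)=0$ otherwise. Give the forecaster the target $a^i(s)-h^i(s)$.
> 5. After the episode, set
> $$Q_i=\sum_\beta\Xi_{i\beta}^\top h^i(h^i)^\top\Xi_{i\beta},\qquad \Sigma_i=\Sigma_{i-1}+\frac{Q_i}{nH^2}.$$

**Theorem 4.2.** *Let $P=1+\log_2(R\sqrt k)$. For every comparator, Algorithm 2 satisfies*

$$2\mu\sum_i\langle g^i,a^i-b^i\rangle\le4\sum_i\|a^i-b^i\|^2+40P\tau\sigma^2\sum_i\epsilon_i^2+n\Delta,$$

*where $\Delta=O\big(\tau\sigma^4+P\tau\sigma^2+H^2(P+\tau mq\log(k\sigma))\big)$ with an absolute implied constant.*

**Proof.**

*Step 1: from forecasts to linear losses.* Suppose $h^i(s)\ne\mu g^i(s)$. Then $h^i(s)=0$ and $g^i(s)(p(s)-a^i(s))<0$. Projection gives $(p(s)-a^i(s))(a^i(s)-b^i(s))\ge0$, so $g^i(s)(a^i(s)-b^i(s))\le0$. Therefore

$$\mu\langle g^i,a^i-b^i\rangle\le\langle h^i,a^i-b^i\rangle.\tag{4.1}$$

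We always have $h^i(s)(p(s)-a^i(s))\ge0$. The forecaster's loss $(p(s)-a^i(s)+h^i(s))^2$ is thus at least $h^i(s)^2$.

Since $X_i\succeq0$ and $\mathrm{tr}\,X_i\le1$, we have $\|E_i\|_F\le1$. The other $m(q+1)$ columns of $\Psi_{ij}$ have squared norm at most $n\sigma^2$. By Hadamard's inequality, the log-determinant on each thread is at most $m(q+1)\log(1+n\sigma^2)+1$. Sum Fact 4.1 over the threads and cancel $\|h^i\|^2$. For all $j<i$ and all $\omega$, this gives

$$2\langle h^i,a^i-\Psi_{ij}\omega\rangle\le\|a^i-\Psi_{ij}\omega\|^2+\tau\|\omega\|^2+\Lambda_0,\tag{4.2}$$

where $\Lambda_0=\tau H^2\big(m(q+1)\log(1+n\sigma^2)+1+8\log k\big)$.

*Step 2: replaying episode $j$ in episode $i$.* Set $\xi_0=0$ and $\epsilon_0=\|u\|$. Write $Y_j\xi_j-u=\epsilon_jv_j$ with $\|v_j\|=1$. Replacing $u$ by $Y_j\xi_j$ in the comparator gives

$$\bar b=b^i+\epsilon_j\sum_\beta\phi_{i\beta}\Xi_{i\beta}v_j.$$

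Let $\lambda=1/(\tau+2)$ and $\nu_i=\|E_i^\top h^i\|^2=\mathrm{tr}(X_iQ_i)$. Because (4.2) holds for all $\omega$, we may choose, in hindsight,

$$\omega=(\theta_i,\ \phi_{i1}\xi_j,\dots,\phi_{iq}\xi_j,\ -\lambda E_i^\top h^i).$$

Then $\Psi_{ij}\omega=\bar b-\lambda E_iE_i^\top h^i$ and $\|\omega\|^2\le2\sigma^4+\lambda^2\nu_i$. Also,

$$\|a^i-\Psi_{ij}\omega\|^2\le2\|a^i-\bar b\|^2+2\lambda^2\nu_i.$$

Put $\Lambda=\Lambda_0+2\tau\sigma^4$. Since $2\lambda-(\tau+2)\lambda^2=\lambda$, inequality (4.2) yields

$$2\langle h^i,a^i-\bar b\rangle+\lambda\nu_i\le2\|a^i-\bar b\|^2+\Lambda.$$

By Cauchy–Schwarz, $\|\bar b-b^i\|\le\sigma\epsilon_j$ and

$$2\langle h^i,\bar b-b^i\rangle\le2\sigma\epsilon_j\sqrt{v_j^\top Q_iv_j}\le\frac{2P}{\lambda}\sigma^2\epsilon_j^2+\frac{\lambda}{2P}v_j^\top Q_iv_j.$$

As $4+2P/\lambda\le10P\tau$, we obtain for every $j<i$

$$2\langle h^i,a^i-b^i\rangle+\lambda\nu_i\le4\|a^i-b^i\|^2+10P\tau\sigma^2\epsilon_j^2+\frac{\lambda}{2P}v_j^\top Q_iv_j+\Lambda.\tag{4.3}$$

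*Step 3: few episodes need to be replayed.* Let $r_j=\max\{\epsilon_j,\sqrt{n/k}\}$, and call episode $0$ an *anchor*. For $i\ge1$, let $j(i)$ be the last anchor before $i$, and make $i$ an anchor if $r_i<r_{j(i)}/2$. Since $r_0\le R\sqrt n$, there are at most $P$ anchors.

If $i$ is not an anchor, then

$$\epsilon_{j(i)}^2\le4r_i^2\le4\epsilon_i^2+4n/k,\tag{4.4}$$

and we use (4.3) with $j=j(i)$. If $i\ge1$ is an anchor, we instead bound the left side of (4.3) by $4nHR+nH^2\le5nH^2$.

*Step 4: the spectral term.* Let $\mathcal W_i=k+\mathrm{tr}(e^{\Sigma_i}-I)$ and $\bar Q_i=Q_i/(nH^2)$. The matrix $\bar Q_i$ is positive semidefinite with trace at most $1$, so $e^{\bar Q_i}\preceq I+2\bar Q_i$. The Golden–Thompson inequality gives $\mathrm{tr}\,e^{\Sigma_i}\le\mathrm{tr}(e^{\Sigma_{i-1}}e^{\bar Q_i})$. Using $e^{\Sigma_{i-1}}=\mathcal W_{i-1}X_i+I$ and $\mathcal W_{i-1}\ge k$,

$$\mathcal W_i\le\mathcal W_{i-1}+2\,\mathrm{tr}(e^{\Sigma_{i-1}}\bar Q_i)\le\mathcal W_{i-1}\Big(1+\frac{2\nu_i}{nH^2}+\frac2k\Big).$$

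Since $\mathcal W_0=k$ and $\mathcal W_i\ge e^{\|\Sigma_i\|}$, it follows that

$$\Big\|\sum_iQ_i\Big\|\le2\sum_i\nu_i+nH^2(2+\log k).$$

The vector $v_{j(i)}$ takes at most $P$ values, and each $Q_i\succeq0$. Hence

$$\frac{\lambda}{2P}\sum_iv_{j(i)}^\top Q_iv_{j(i)}\le\frac\lambda2\Big\|\sum_iQ_i\Big\|\le\lambda\sum_i\nu_i+nH^2(2+\log k).\tag{4.5}$$

*Step 5: summation.* Add the bounds from Step 3 and apply (4.4) and (4.5). The terms $\lambda\sum_i\nu_i$ cancel, leaving

$$2\sum_i\langle h^i,a^i-b^i\rangle\le4\sum_i\|a^i-b^i\|^2+40P\tau\sigma^2\Big(\sum_i\epsilon_i^2+n\Big)+k\Lambda+nH^2(5P+2+\log k).$$

Because $k\le n$, concavity gives $k\log(1+n\sigma^2)\le n\log(1+k\sigma^2)$. The remainder therefore has the stated form, and (4.1) completes the proof. ∎

### 4.2 Proof Sketch for Theorem 3.1

Let $\rho_i$ be the distance between the learner's and the comparator's action sequences. Strong convexity bounds their difference in total cost by a linear term minus $\frac\alpha2\rho_i^2$. The response basis puts the comparator in bilinear form, and stability gives $\epsilon_i\le C\rho_i$. Up to truncation errors, both quadratic sums in Theorem 4.2 are then polylogarithmic multiples of $\sum_i\rho_i^2$. Strong convexity absorbs them once $\mu=\tilde O(1/\alpha)$, and the remainder is $\tilde O(T/\alpha)$ per $k$ rollouts. Appendix B gives the full proof.

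## 5 Lower Bound

**Theorem 5.1.** *Consider the scalar system $x_{t+1}=a_t+w_t$ with cost $x^2+a^2$, and let $T\ge3$. For every algorithm, possibly randomized, some disturbance sequence in $\{\pm1\}$ forces*

$$\frac1N\,\mathbb E\,\mathrm{Reg}(\{0\})=\Omega\Big(\frac{\log N}N+\frac{\log T}T\Big).$$

**Proof.** We have $TJ_i=a_T^2+\sum_{t<T}\big(a_t^2+(a_t+w_t)^2\big)$. Suppose $w_t$ is a random sign with mean $\bar w_t$, conditionally on the past and on some hidden parameters. Then

$$\mathbb E\big[a_t^2+(a_t+w_t)^2\big]=\mathbb E\big[\tfrac12(2a_t+\bar w_t)^2+1-\tfrac12\bar w_t^2\big].$$

The expected excess over playing $-\bar w_t/2$ is thus half the mean squared error of an estimate of $\bar w_t$. If $p$ is uniform on $[-1,1]$, the Bayes risk for estimating it from $j$ independent signs of mean $p$ is $2/(3(j+2))$, by the variance of the Beta posterior.

First, draw independent uniform $p_1,\dots,p_T$, and let the $w^i_t$ be independent signs of mean $p_t$. Compare with the plan $u_t=-p_t/2$ for $t<T$ and $u_T=0$. At step $t$ of rollout $i$, the learner has $i-1$ samples for $p_t$. Thus

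$$\mathbb E\,\mathrm{Reg}(\{0\})\ge\frac{T-1}T\sum_{i=1}^N\frac1{3(i+1)}.$$

Second, draw independent uniform $p_1,\dots,p_N$. Let $w^i_1$ be a fair sign, and let the products $w^i_tw^i_{t-1}$ be independent signs of mean $p_i$. Compare with $u=0$ and $M^i_1=-p_i/2$. At time $t\ge2$ the learner has $t-2$ samples for $p_i$, and the comparator's last action costs $1/12$ in expectation. Thus

$$\mathbb E\,\mathrm{Reg}(\{0\})\ge\frac NT\Big(\sum_{t=2}^{T-1}\frac1{3t}-\frac1{12}\Big).$$

Take the larger bound and fix a realization that attains it. ∎

## 6 Conclusion

Sharing a plan across rollouts makes state feedback a stronger benchmark than the usual disturbance-action approximation suggests. With curvature in the control cost, this nonconvex benchmark can still be matched efficiently at the rate $\tilde\Theta(1/N+1/T)$. The exact power of the logarithm remains open, as does the best dependence on dimension for time-varying systems. Our results are theoretical, and we have not evaluated the algorithm experimentally.

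## References

- [AHMS21] N. Agarwal, E. Hazan, A. Majumdar, K. Singh. A regret minimization approach to iterative learning control. arXiv:2102.13478, 2021.
- [AK08] B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, 2008.
- [BISL22] E. Balta, A. Iannelli, R. Smith, J. Lygeros. Regret analysis of online gradient descent-based iterative learning control with model mismatch. arXiv:2204.04722, 2022.
- [Che23] J. Chen. Synthetic control as online linear regression. *Econometrica*, 2023.
- [CL06] N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
- [CO18] A. Cutkosky, F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. *COLT*, 2018.
- [FS20] D. Foster, M. Simchowitz. Logarithmic regret for adversarial online control. arXiv:2003.00189, 2020.
- [HKS12] E. Hazan, S. Kale, S. Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. *COLT*, 2012.
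- [MGSH21] E. Minasyan, P. Gradu, M. Simchowitz, E. Hazan. Online control of unknown time-varying dynamical systems. *NeurIPS*, 2021. arXiv:2202.07890.
- [MKK22] D. Muthirayan, D. Kalathil, P. Khargonekar. Meta-learning online control for linear dynamical systems. arXiv:2208.10259, 2022.
- [Sim20] M. Simchowitz. Making non-stochastic control (almost) as easy as stochastic. arXiv:2006.05910, 2020.
- [ST97] M. Safonov, T.-C. Tsao. The unfalsified control concept and learning. *IEEE Trans. Automat. Control*, 1997.
- [TRW05] K. Tsuda, G. Rätsch, M. Warmuth. Matrix exponentiated gradient updates for on-line learning and Bregman projection. *JMLR*, 2005.
- [vEK16] T. van Erven, W. Koolen. MetaGrad: multiple learning rates in online learning. *NeurIPS*, 2016.
- [Vov01] V. Vovk. Competitive on-line statistics. *International Statistical Review*, 2001.
- [WO02] M. Weinberger, E. Ordentlich. On delayed prediction of individual sequences. *IEEE Trans. Inform. Theory*, 2002.
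- [Xu26] Y. Xu. Online control via counterfactual tracking. arXiv:2607.13029, 2026.

## Appendix A: Comparison of Policy Classes

The iGPC algorithm plays $a^i_t=u^i_t+o^i_t$, where $o^i_t=\sum_rM^i_{t,r}w^i_{t-r}$. The matrices $M^i_{t,r}$ are determined by their initialization, $u^i_{1:t-1}$ and $w^i_{1:t-1}$. After a rollout, each $u^i_t$ takes a separate projected step along $-\nabla_{a_t}J_i$.

**Proposition A.1.** *Let $d_x=d_u=2$, $A=0$, $B=I$ and $c(x,a)=x(2)^2+\frac1{20}\|a\|^2$. Take $\kappa=W=1$, $\delta=\frac12$ and $U=2$. For all $N$, all $T\ge8$, and all parameters and initializations of iGPC, some disturbance sequence gives $\mathrm{Reg}(\mathcal K^{\rm inv})\ge N/2$. The comparator can be taken to have $M=0$.*

**Proof.** Let $w^i_t=\chi_iv_te_2$, where the $\chi_i$ and $v_t$ are independent fair signs. This is a repeating gust pattern whose direction varies between rollouts.

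Choose $u_t=2v_{t+1}e_1$ for $t<T$, $u_T=0$, and $K_i=-\frac12\chi_ie_2e_1^\top\in\mathcal K_i$. For $t\ge2$, this policy has $x_t(1)=2v_t$ and $a_t(2)=-\chi_iv_t$, so it cancels the disturbance. Since $\|a_t\|^2\le5$, its cost is at most $\frac14+\frac1T$.

For iGPC, $\nabla_{a_t}J_i$ depends only on $a^i_t$ and $w^i_t$. By induction on $i$, the vector $u^i_t$ is a function of $(v_{1:t},\chi_{1:i-1})$, and $o^i_t$ is a function of $(v_{1:t-1},\chi_{1:i})$. Both are uncorrelated with $\chi_iv_t$. Hence

$$\mathbb E\,x^i_{t+1}(2)^2=\mathbb E\,a^i_t(2)^2+1\ge1,$$

and $\mathbb EJ_i\ge1-\frac1T$. The expected regret is at least $N(\frac34-\frac2T)\ge N/2$. ∎

By the main theorem of [AHMS21], suitably tuned iGPC has $\mathrm{Reg}(\{0\})\le o(N)$ as $N,T\to\infty$ with $L,\gamma$ fixed. The two benchmarks can therefore differ by at least $\frac12-o(1)$ per rollout.

## Appendix B: Proof of the Main Theorem

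### B.1 Requisite Definitions

Set

$$V=U+\gamma LW,\quad R=\frac{6\kappa^3V}\delta,\quad D=\frac{2\kappa^2R\sqrt{d_u}}\delta,\quad\Gamma=\frac{2GD\kappa^2}\delta,\quad\tau=Sd_u.$$

Order the $n$ control coordinates by time. Two of them share a thread if they belong to the same input channel and their times agree modulo $S$. The vector $g_t$ is known after step $\min\{t+S-1,T\}$, as the game requires. Note that $(1-\delta)^{S-1}\le1/k$.

With the disturbances of rollout $i$ fixed, let $F_i(a)$ be the total cost $TJ_i$ of the action sequence $a$. States are affine in $a$, so $F_i$ is $\alpha$-strongly convex.

**Lemma B.1.** *On the learner's trajectory, $\|x_t\|,\|a_t\|\le D$, $\|g_t\|\le\Gamma$, and $\|g_t-\nabla_{a_t}F_i(a)\|\le\Gamma/k$.*

**Proof.** Clipping gives $\|a_t\|\le R\sqrt{d_u}$. Since $x_t=\sum_{s<t}\Phi_{t,s}(0)(B_sa_s+w_s)$, we get $\|x_t\|\le\frac\kappa\delta(\kappa R\sqrt{d_u}+W)\le D$.

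The exact gradient is (3.2) with the sum extended to $r=T$. The first term has norm at most $GD$, and summand $r$ has norm at most $GD\kappa^2(1-\delta)^{r-t-1}$. Summing the whole series and its tail $r\ge t+S$ gives the two gradient bounds. ∎

Now fix a policy $\pi(u,K,M)$ with $K\in\mathcal K_i$. Put $f=u+\mathbf W_L\mathrm{vec}(M)$, so that $\|f_t\|\le V$. The policy's actions are

$$a^*_t=f_t+\sum_{s<t}K\Phi_{t,s}(K)(B_sf_s+w_s).\tag{B.1}$$

Summand $s$ has norm at most $2\kappa^3V(1-\delta)^{t-s-1}$, so $\|a^*_t\|\le R/2$.

For any matrix $K$, let $\mathcal T(K)f+\zeta(K)$ denote the right side of (B.1) restricted to $t-s\le S$. Here $\mathcal T(K)$ is a banded $n\times n$ matrix, and $\zeta(K)$ collects the terms in $w_s$. For $K\in\mathcal K_i$, summing the tail gives

$$\|a^*_t-(\mathcal T(K)f+\zeta(K))_t\|\le R/(2k).\tag{B.2}$$

### B.2 Response Bases

**Lemma B.2.** *One can construct matrices $\Xi_{i\beta}$ before rollout $i$, and the time-$t$ rows of $Z_i$ before step $t$, satisfying the bounds of Section 4.1 and the following property. For each policy in the class listed below, there are $\theta,\phi$ of norm at most $\sigma$ such that $b=Z_i\theta+\sum_\beta\phi_\beta\Xi_{i\beta}u$ obeys*

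$$\|b_t-a^*_t\|\le R/k\quad\text{for all }t.$$

- *Invariant basis: $K\in\mathcal K^{\rm inv}_i$, and $q,m,\sigma^2\le C\ell$.*
- *General basis: $K\in\mathcal K_i$, and $q,m,\sigma\le(C\ell)^{O(d)}$. The construction takes time $\mathrm{poly}(T)(Ck)^{O(d)}$.*

*In both cases $b\in[-R,R]^n$.*

**Proof.** The last claim follows from the approximation bound, since $\|a^*_t\|\le R/2$ and $k\ge2$.

*Invariant basis.* Let $q=(S+1)d_u^2$. Use the maps

$$u\mapsto\big(q^{-1/2}e_je_{j'}^\top u_{t-r}\big)_{t\le T},\qquad0\le r\le S,\quad 1\le j,j'\le d_u,$$

and let $Z_i=\mathbf W_{S+L}$.

For $K\in\mathcal K^{\rm inv}_i$, the matrices $K\Phi_{t,s}(K)$ and $K\Phi_{t,s}(K)B_s$ depend only on $t-s$. Summed over lags, their norms are at most $\kappa^2/\delta$ and $\kappa^3/\delta$. Substituting the definition of $f$ gives

$$(\mathcal T(K)f+\zeta(K))_t=\sum_{r=0}^S\Theta_ru_{t-r}+\sum_{r=1}^{S+L}\Theta'_rw_{t-r},$$

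with $\sum_r\|\Theta_r\|+\sum_r\|\Theta'_r\|\le C$. This has the required form with $\|\phi\|\le C\sqrt q$ and $\|\theta\|\le C$. Now apply (B.2).

*General basis.* Let $\vartheta=1/(5\kappa^4S^2k)$. Take a grid of $(Ck)^{O(d)}$ matrices of norm at most $2\kappa$ that comes within $\vartheta$ of every matrix of norm at most $\kappa$. Let $\mathcal N_i$ contain the grid points $K'$ such that

$$\|K'\Phi_{t,s}(K')\|\le2\kappa^2\quad\text{whenever }0<t-s\le S.$$

Given $K\in\mathcal K_i$, choose a grid point with $\|K'-K\|\le\vartheta$, and expand the product $\Phi_{t,s}(K')$ around $K$. A term with $j$ factors of the form $B_r(K'-K)$ contains $j+1$ consecutive closed-loop products for $K$, possibly empty, each of norm at most $\kappa$. For $t-s\le S$, it follows that

$$\|\Phi_{t,s}(K')-\Phi_{t,s}(K)\|\le\kappa\big((1+\kappa^2\vartheta)^S-1\big)\le2\kappa^3S\vartheta,$$

$$\|K'\Phi_{t,s}(K')-K\Phi_{t,s}(K)\|\le\kappa\vartheta+4\kappa^4S\vartheta\le\frac1{Sk}.$$

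Thus $K'\in\mathcal N_i$, and replacing $K$ by $K'$ changes each truncated action by at most $2\kappa V/k\le R/(2k)$. By (B.2), the vector $b=\mathcal T(K')f+\zeta(K')$ has the required accuracy.

It remains to represent $b$. Map each point of $\mathcal N_i$ to the vector of all monomials of degree at most $S$ in its entries. This vector has at most $q=(S+1)^d$ coordinates. Every finite subset of $\mathbb R^q$ has a 2-approximate barycentric spanner, computable in polynomial time [AK08]: at most $q$ members of which all members are linear combinations with coefficients in $[-2,2]$.

Let $K_\beta\in\mathcal N_i$ be the gains selected in this way. The entries of $\mathcal T$ and $\zeta$ are polynomials of degree at most $S$ in the gain. Therefore

$$b=\sum_\beta\eta_\beta\big(\mathcal T(K_\beta)u+\mathcal T(K_\beta)\mathbf W_L\mathrm{vec}(M)+\zeta(K_\beta)\big),\qquad|\eta_\beta|\le2.$$

Summing over block diagonals gives $\|\mathcal T(K_\beta)\|\le1+2\kappa^3S\le3\kappa^3S$. Set

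$$\Xi_{i\beta}=\frac{\mathcal T(K_\beta)}{3\kappa^3S\sqrt q},\qquad Z_i=\big[\,\mathcal T(K_\beta)\mathbf W_L,\ \zeta(K_\beta)\,\big]_\beta,$$

padding with zeros if fewer than $q$ gains were selected. Then $\|\phi\|\le6\kappa^3Sq$ and $\|\theta\|\le C\sqrt q$. The matrix $Z_i$ has $q(Ld+1)$ columns, with entries of size at most $CS$. The gains $K_\beta$ depend only on the system, and the time-$t$ rows of $Z_i$ involve no disturbances beyond $w_{1:t-1}$. ∎

### B.3 A Rollout Reveals the Plan

**Lemma B.3.** *Let $\xi=(1,-\mathrm{vec}(K),-\mathrm{vec}(M))$. Then*

$$\|Y_i\xi-u\|\le2\kappa^3\delta^{-1}\|a^i-a^*\|.$$

**Proof.** Let $x^*$ be the comparator's states. We have $u_t=a^*_t-Kx^*_t-\sum_rM_rw_{t-r}$, so

$$(Y_i\xi-u)_t=(a_t-a^*_t)-K(x_t-x^*_t).$$

Moreover, $x_t-x^*_t=\sum_{s<t}\Phi_{t,s}(0)B_s(a_s-a^*_s)$. Young's convolution inequality gives $\|x-x^*\|\le\kappa^2\delta^{-1}\|a-a^*\|$, and the claim follows from $\|K\|\le\kappa$. ∎

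The matrix $Y_i$ has $1+(L+1)d$ columns and entries of size at most $D$, and $\|\xi\|\le C$. We may therefore enlarge $m$ and $\sigma$, padding with zero columns, so that all requirements of the game hold with the bounds of Lemma B.2.

### B.4 Proof of Theorem 3.1

Set

$$\mu=\frac{168P\tau\sigma^2\kappa^6}{\alpha\delta^2}\ge1.$$

Fix a plan $u$ and admissible feedback parameters $(K_i,M^i)$. Let $a^{*i}$ be the resulting actions, let $b^i$ be given by Lemma B.2, and put $\rho_i=\|a^i-a^{*i}\|$. The sums below range over one batch of at most $k$ rollouts between restarts.

Strong convexity and Lemmas B.1 and B.2 give

$$\begin{aligned}F_i(a^i)-F_i(a^{*i})&\le\langle\nabla F_i(a^i),a^i-a^{*i}\rangle-\frac\alpha2\rho_i^2\\&\le\langle g^i,a^i-b^i\rangle-\frac\alpha2\rho_i^2+\frac{CT}k.\end{aligned}\tag{B.3}$$

Lemmas B.2 and B.3 also give $\|a^i-b^i\|^2\le2\rho_i^2+2R^2T/k^2$ and $\epsilon_i\le2\kappa^3\rho_i/\delta$. By the choice of $\mu$,

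$$4\|a^i-b^i\|^2+40P\tau\sigma^2\epsilon_i^2\le\mu\alpha\rho_i^2+\frac{8R^2T}{k^2}.$$

Theorem 4.2 therefore implies

$$\sum_i\langle g^i,a^i-b^i\rangle\le\frac\alpha2\sum_i\rho_i^2+CT+\frac{n\Delta}{2\mu}.$$

Insert this into the sum of (B.3). The terms in $\rho_i^2$ cancel. After division by $T$, the regret of the batch is at most $C(1+\Delta/\mu)$.

Since $H\le\mu(R+\Gamma)$ and $\mu\ge P\tau\sigma^2$, we have

$$1+\Delta/\mu\le C\mu\big(P+\tau mq\log(k\sigma)\big).$$

For the invariant basis, each of $P,\tau,m,q,\sigma^2$ and $\log(k\sigma)$ is at most $C\ell$. Hence $\mu\le C\ell^3/\alpha$, and the batch regret is at most $C\ell^7/\alpha$. For the general basis, the same expression is at most $(C\ell)^{O(d)}/\alpha$. There are $\lceil N/k\rceil\le2N/k$ batches, and $1/k\le1/N+1/T$. This proves both regret bounds.

Finally, each rollout runs at most $k\tau$ linear forecasters in dimension $m(q+1)+nq$ and computes one eigendecomposition of order $n$. Together with Lemma B.2, this gives the stated running times. ∎
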